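# Robust Multivariate Regression with Many Coefficients: Matching the Fit to the Clean Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the regression of $q$ responses on $p$ predictors when $m$ of the $n$ cases are outliers. The outliers are arbitrary, but may not depend on the clean cases. For Gaussian clean cases with unknown covariance matrix we construct an equivariant high-breakdown estimator whose root risk exceeds that of least squares on the clean cases by at most a constant. It needs only an upper bound $g$ on $m$, with $n-2g-p-q$ a positive fraction of $n$. When $pq/n\to\infty$ the minimax risk is therefore $(1+o(1))\,pq/(n-m-p)$, even if $p$ and $q$ are proportional to $n$. A single estimate of the joint location and scatter achieves this for all splits of the variables that meet these conditions. We then drop normality and least squares. Under a moment condition and a density condition, every method for regression or scatter has a robust version that matches its fit to nearly all clean cases, up to a factor near one and an explicit remainder. Both constructions take exponential time. A polynomial-time algorithm attains the optimal constant for known covariances, a small fraction of outliers and a narrower range of dimensions.

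**Key words:** Breakdown value; Generalized cross-validation; Gross-error model; Minimax risk; Subset selection.

## 1 Introduction

Let $z$ be a $d$-variate Gaussian vector with mean $\mu$ and nonsingular covariance matrix $\Sigma$. From $z$ we take $p\ge1$ predictors $x$ and $q\ge1$ responses $y$. They satisfy $y=\mathcal B^tx+\alpha+\varepsilon$ with $\varepsilon\sim N(0,\Sigma_\varepsilon)$ independent of $x$, where

$$\mathcal B=\Sigma_{xx}^{-1}\Sigma_{xy},\qquad \alpha=\mu_y-\mathcal B^t\mu_x,\qquad \Sigma_\varepsilon=\Sigma_{yy}-\mathcal B^t\Sigma_{xx}\mathcal B. \tag{1}$$

Put $k=p+1$, $u=(x^t,1)^t$ and $T_0=(\mathcal B^t,\alpha)^t$. We judge an estimate $T$ by its standardized excess prediction error at a new clean case,

$$L(T)=E_x\,|\Sigma_\varepsilon^{-1/2}(T-T_0)^tu|^2 . \tag{2}$$

Inserting the empirical mean and covariance matrix of $h>p+2$ clean cases in (1) gives least squares, whose expected loss is

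$$r(h)=\frac qh+\Big(1+\frac1h\Big)\frac{pq}{h-p-2}. \tag{3}$$

Our data $z_1,\dots,z_n$ contain an unknown set $G$ of $n-m$ independent copies of $z$. The other $m$ cases are arbitrary fixed points. They can be vertical outliers or leverage points, and they may be chosen with knowledge of $\mu$, $\Sigma$ and the estimator. By conditioning, this covers random outliers that are independent of the clean cases, as in the gross-error model of Huber (1964).

An analyst who knew $G$ would have risk $r(n-m)$. How close can one get without knowing it? Rousseeuw, Van Aelst, Van Driessen and Agulló (2004) inserted the minimum covariance determinant (MCD) estimator of Rousseeuw (1984) in (1). Their method is equivariant and has a high breakdown value, and one joint estimate serves every split into predictors and responses. Reweighting then recovers most of the efficiency at clean data. Under contamination, however, reweighting need not come close to $r(n-m)$.

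**Example 1.** Take $\mu=0$ and $\Sigma=I$, and put all outliers at $x=0$, $y=(\sqrt q,0,\dots,0)^t$. Suppose we are given the true parameters and discard the cases whose squared residual distance exceeds $\chi^2_{q,0.99}$. Every outlier is kept. For least squares on the retained cases, the first intercept has expectation at least $m\sqrt q/n$, so the risk is at least $(m/n)^2q$. If $m/n$ is fixed and $p/n\to0$, this is of larger order than $r(n-m)$.

For fixed $p$ and $q$ no estimator approaches $r(n-m)$, because a fixed fraction of outliers causes a bias that does not vanish. Multivariate regression has a special feature, though. The number of coefficients $pq$ can be much larger than $n$ while the number of variables $p+q$ stays below $n$. We show that in this situation $r(n-m)$ is attainable to first order, nearly up to the highest breakdown value of MCD regression. The outliers then cost no more than if they were missing.

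Section 2 defines the estimator and determines the minimax risk. Section 3 gives its equivariance and breakdown value. Section 4 treats arbitrary fitting methods and non-Gaussian data, and Section 5 deals with computation. Section 6 concludes. The proofs are collected in the Appendix.

## 2 Regression from a validated subset

High-breakdown estimators of multivariate regression now include S-estimators (Van Aelst and Willems 2005), least trimmed squares (Agulló, Croux and Van Aelst 2008) and MM-estimators (Kudraszow and Maronna 2011). Those papers compute efficiencies at clean data in fixed dimension. Under contamination, Chen, Gao and Ren (2016) developed a theory of minimax rates. The closest result to ours is that of Gao (2020), who obtained the rate $pq/n+\epsilon^2$ at contamination level $\epsilon$, for spherical errors and small $pq/n+\epsilon^2$. It determines the risk up to a constant factor. We are after the constant itself, and we allow arbitrary $\Sigma$.

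### 2.1 The estimator

Like the MCD, we select a subset $S$ of the cases and insert its empirical mean and covariance matrix in (1). This gives the least squares fit $T_S$. The difference lies in the selection. We estimate the loss of $T_S$ under each hypothesis about which part $A$ of $S$ is clean, and accept $S$ only if all these estimates are small.

Let $A\subset S$ have $a$ elements. Let $U_A$ and $Y_A$ have rows $u_i^t$ and $y_i^t$ for $i\in A$, and put $R_A=Y_A-U_AT_A$. Define

$$M(S,A)=(R_A^tR_A)^{-1}(T_S-T_A)^tU_A^tU_A(T_S-T_A),\qquad H(S,A)=\sum_{i\in A}u_i^t(U_S^tU_S)^{-1}u_i,$$

$$\hat L(S,A)=\frac{a\,\{(a-k)q+(a-k-q-1)\operatorname{tr}M(S,A)\}}{\{a-H(S,A)\}^2}-q. \tag{4}$$

The trace of $M$ is a multivariate Cook distance, and $H$ is the total leverage of $A$. The cases of $S\setminus A$ act on the fit like a ridge penalty with arbitrary shape and center. Accordingly, (4) is a studentized form of generalized cross-validation (Golub, Heath and Wahba 1979), evaluated on $A$ only.

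We treat many regressions at once. A *split* is a pair of linear maps $x=F_1z$, $y=F_2z$ of joint rank $p+q$. Fix a finite family $\mathcal F$ of splits, in which $p$ and $q$ may vary. It can consist of one split, or of all choices of two disjoint sets of variables. Let $g$ be an upper bound on the number of outliers. For $|S|\ge n-g$ put

$$Q(S)=\max_{\mathcal F}\ \max_{A\subset S,\ |A|\ge|S|-g}\ \max\Big\{\lambda_{\max}(M(S,A)),\ \sqrt{\hat L(S,A)_+}-\sqrt{r(|S|)}\Big\}. \tag{5}$$

We set $Q(S)=\infty$ if one of the matrices $(U_A,Y_A)$ in (5) does not have full column rank. Given a cutoff $K$, the *validated subset* $\hat S$ is the largest $S$ with

$$Q(S)\le\max\{K,\ \min_{S'}Q(S')\},$$

where ties are broken by the order of the indices. The same $\hat S$ is used for all splits.

### 2.2 The minimax risk

**Theorem 1.** *For each $\eta\in(0,1)$ there are $n_0$ and $K_0$, and for each $K\ge K_0$ there is $C=C(\eta,K)$, with the following property. Let $n\ge n_0$, let $\mathcal F$ contain at most $3^n$ splits, and suppose that each satisfies*

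$$n-2g-p-q\ge\eta n. \tag{6}$$

*Let the clean cases be Gaussian, and let there be $m\le g$ fixed outliers.*

*(a) With probability at least $1-Ce^{-n}$, all splits in $\mathcal F$ simultaneously satisfy*

$$\sqrt{L(T_{\hat S})}\le\sqrt{r(n-m)}+C.$$

*(b) For each split, $\sqrt{EL(T_{\hat S})}\le\sqrt{r(n-m)}+C$.*

*(c) For each split, every estimator has maximal risk at least $r(n-m)$. The maximum is over $\mu$, $\Sigma$ and the $m$ outliers.*

Since $r(n-m)\ge pq/n$, we obtain the following.

**Corollary.** *Under the conditions of Theorem 1 with $\eta$ and $K$ fixed, let $pq/n\to\infty$. Then the minimax risk with $m$ fixed outliers is*

$$(1+o(1))\,\frac{pq}{n-m-p},$$

*and $T_{\hat S}$ attains it uniformly in $0\le m\le g$.*

The estimator does not know $m$. In particular, it is asymptotically fully efficient at clean data in this regime, however large $g$ is within (6). When $p$ is proportional to $n$, it suffices that $q\to\infty$ at any speed. Some additive term is needed in Theorem 1, in view of the bias in fixed dimension.

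**Example 2.** Take $p=0.2n$, $q=0.1n$ and $g=0.3n$. At clean data the risk per response of $T_{\hat S}$ is at most $1/4+o(1)$. With 20% of outliers it is at most $1/3+o(1)$, wherever they lie. Neither value can be improved in the minimax sense. For comparison, the most robust MCD uses about $0.65n$ cases, and least squares on that many clean cases has risk $4/9$ per response.

The theorem does not say that $\hat S=G$, since outliers may look like clean cases. It says that the outliers which are kept do no harm to first order. The reason is that the fluctuations of (4), over exponentially many pairs $(S,A)$, amount to a constant on the scale of $\sqrt L$, whereas $\sqrt{r(n-m)}$ diverges.

## 3 Equivariance and breakdown value

We use the three equivariance properties of Rousseeuw et al. (2004). They require the fit to transform as least squares does when we add an affine function of $x$ to $y$ (regression equivariance), or apply a nonsingular affine map to $y$ or to $x$ ($y$-affine and $x$-affine equivariance).

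The breakdown value is the least fraction of replaced cases that can make the fit unbounded (Donoho and Huber 1983). Here the replacements may depend on the data. The data are in general position for a split if no hyperplane of $\mathbb R^{p+q}$ contains more than $p+q$ of the points $(x_i,y_i)$.

**Theorem 2.** *Suppose that $n-2g\ge p+q+2$ and that the data are in general position, for each split in $\mathcal F$. Then each fit $T_{\hat S}$ has breakdown value at least $(g+1)/n$. If $\mathcal F$ consists of one split, $T_{\hat S}$ is regression, $y$-affine and $x$-affine equivariant.*

For one split the largest permitted $g$ gives $\lfloor(n-p-q)/2\rfloor/n$. This is the highest value in Theorem 2 of Rousseeuw et al. (2004), and condition (6) asks only for an arbitrarily small margin below it. If $\mathcal F$ contains all splits of the variables, $\hat S$ is invariant under shifts and rescalings of the separate variables. We do not claim invariance under all affine maps of $z$.

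## 4 Other methods and other distributions

With many variables one often prefers ridge regression, reduced rank regression, partial least squares or a regularized covariance matrix. Robust versions of such methods are usually designed one at a time. We now give one construction for all of them.

In this section $p\ge0$ and $q\ge1$ are arbitrary and may exceed $n$. The case $p=0$ is the estimation of location and scatter. The clean vector $z=(x^t,y^t)^t$ need not be Gaussian or follow a linear model, and (1) defines the target. We assume that $w=\Sigma^{-1/2}(z-\mu)$ satisfies

$$\operatorname{Var}(w^tNw)\le D\|N\|_F^2\ \text{ for all symmetric }N,\qquad v^tw\text{ has a density bounded by }D\ \text{ for all }|v|=1. \tag{7}$$

Here $\|\cdot\|_F$ is the Frobenius norm. Condition (7) holds for Gaussian data. It also holds, with $D$ free of the dimension, if $w$ has independent components with bounded fourth moments and bounded densities (for the second part see Rudelson and Vershynin 2015).

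A fit is a pair $\theta=(T,\Psi)$ with $\Psi$ positive definite of size $q$. Its standardized residual and its deviance are

$$\rho_\theta(z)=\Psi^{-1/2}(y-T^tu),\qquad \ell_\theta(z)=|\rho_\theta(z)|^2+\log\det\Psi .$$

Taking expectations over a new clean case, put

$$\mathcal L(\theta)=E\ell_\theta-E\ell_{\theta_0},\qquad b(\theta)=1+\lambda_{\max}(E\rho_\theta\rho_\theta^t).$$

We allow two settings.

- The method estimates the error covariance, and $\theta_0=(T_0,\Sigma_\varepsilon)$. Then $\mathcal L$ is the entropy loss. For Gaussian data it is twice the Kullback–Leibler divergence of the conditional distributions, averaged over $x$.
- The method uses a fixed matrix $\Psi_0$, such as the identity, and $\theta_0=(T_0,\Psi_0)$. Then $\mathcal L$ is the excess prediction error in that metric.

Let $\mathcal A$ be any measurable rule that maps a dataset to a fit. Draw a validation set $J$ of $\lceil\delta n\rceil$ cases at random. Compute $\theta_S=\mathcal A(S)$ for every subset $S$ of the remaining cases at which $\mathcal A$ is defined. We assume that these include $G\setminus J$ almost surely. Put

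$$\hat b(S)=1+\sup_{|v|=1}\operatorname*{med}_{i\in J}\,(v^t\rho_{\theta_S}(z_i))^2,$$

$$Z(S,S')=\operatorname*{med}_{i\in J}\{\ell_{\theta_S}(z_i)-\ell_{\theta_{S'}}(z_i)\}+\Lambda\{\hat b(S)-\hat b(S')\}. \tag{8}$$

The robust fit $\hat\theta$ is the $\theta_S$ that minimizes $\max_{S'}Z(S,S')$.

This minmax selection among subsamples is due to Kwon, Lecué and Lerasle (2021). They use medians of block means and subsamples of size at most $n/4$. Their bound needs a small fraction of outliers, and its leading constant tends to one only as that fraction tends to zero. We take medians of single cases and admit all subsets. The penalty $\hat b$ makes this possible. It guards against fits whose error lies in a few directions, for which the median deviance is far from the mean deviance.

**Theorem 3.** *Let $\gamma<1/2$ and $0<\delta<1/2$. Assume (7), and let there be $m\le\gamma n$ fixed outliers. There are positive constants $\Lambda,C,c$, depending only on $\gamma,\delta,D$, such that for every method $\mathcal A$, with probability at least $1-Ce^{-cn}$,*

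$$\mathcal L(\hat\theta)\le(1+\delta)\,\mathcal L(\theta^\circ)+C\,(1+q/n)\,b(\theta^\circ),\qquad\text{where }\theta^\circ=\mathcal A(G\setminus J). \tag{9}$$

*In the first setting, $\hat\theta$ inherits each of the three equivariance properties from $\mathcal A$.*

The loss $\mathcal L$ adds up the errors in all directions, whereas $b$ measures only the worst direction. Suppose that $q=O(n)$, and that on clean data the method has bounded $b$ and diverging total loss. Then the remainder in (9) is negligible. Up to the factor $1+\delta$ and the cases set aside in $J$, the performance of the method on the clean cases carries over to any contamination level below one half.

**Example 3.** Take $p=0$ and Gaussian data, and let $\mathcal A$ return the empirical mean and covariance matrix. Suppose $q\le(1-\gamma-2\delta)n$ and $q^2/n\to\infty$. Then $b(\theta^\circ)$ is bounded in probability and $\mathcal L(\theta^\circ)$ is of order $q^2/n$. So $\hat\theta$ is a randomized affine equivariant estimator of location and scatter. Its entropy loss is at most $1+\delta+o_P(1)$ times that of the classical estimates on $G\setminus J$.

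## 5 Computation

Both estimators above enumerate subsets, as the exact MCD does. In a more restricted setting the optimal constant can be reached in polynomial time.

**Theorem 4.** *There is an absolute constant $\gamma_0>0$ such that the following holds. Let $x\sim N(0,I_p)$, $\varepsilon\sim N(0,I_q)$, $\alpha=0$, and $\|\mathcal B\|_F\le n^s$ for a known fixed $s\ge1$. Suppose that $q\le n$, $p\log^2n=o(n)$ and $pq/(n\log^3n)\to\infty$. There is a randomized estimator, computed with polynomially many arithmetic operations, such that*

$$\|\hat{\mathcal B}-\mathcal B\|_F^2\le(1+o_P(1))\,\frac{pq}{n-m},$$

*uniformly over all sets of $m\le\gamma_0n$ fixed outliers.*

The algorithm is a robust gradient descent (Prasad et al. 2020) within a subspace spanned by the data. Set aside $\tau=\lceil2s\log n\rceil$ disjoint random groups of $\lfloor\delta n/\tau\rfloor$ cases, where $\delta\to0$ slowly. Call the other cases the training cases. Start from $\mathcal B_0=0$ and $\mathcal V_0=\{0\}$, and repeat for $j=1,\dots,\tau$:

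1. Form the matrices $x_i(y_i-\mathcal B_{j-1}^tx_i)^t$. Let $\mathcal V_j$ be spanned by $\mathcal V_{j-1}$ and the matrices of all training cases.
2. Project the matrices of group $j$ on $\mathcal V_j$ and compute a robust mean of the projections, as in Diakonikolas, Kane and Pensia (2020). Add it to $\mathcal B_{j-1}$ to obtain $\mathcal B_j$.

The output is $\mathcal B_\tau$. The space $\mathcal V_j$ contains the average gradient of the clean training cases, whichever these are. Its dimension is at most $n\tau$, far below $pq$, so robust estimation within it costs little.

## 6 Conclusions

Exact risks of robust regression in high dimensions have mainly been studied for M-estimators with one response and clean predictors (El Karoui et al. 2013, Donoho and Montanari 2016). Our arguments rest on the fact that a high-dimensional loss can be estimated to a smaller order than its own size. This is familiar from confidence sets (Li 1989), from the joint estimation of many means (Blanchard, Fermanian and Marienwald 2024), and from cross-validation for ridge regression (Patil et al. 2021). What we needed in addition is an error bound that holds for every penalty and every covariance matrix, with a probability high enough to cover all subsets.

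With this bound, the plan of inserting one robust joint estimate in the classical formulas turns out to be asymptotically minimax when $pq/n\to\infty$. Under the conditions of Theorem 1, a high breakdown value, full efficiency and minimal risk under contamination are compatible. Theorem 3 shows that the phenomenon is tied neither to least squares nor to normality.

Several limitations remain. The risk bounds assume that the outliers do not depend on the clean cases, a distinction known to matter in robust testing (Canonne et al. 2023). Our constants are not optimized, and we make no claim about small samples. We do not know whether a fully affine equivariant scatter estimator can satisfy Theorem 1 for all splits, or whether Theorem 4 extends to unknown covariances.

## Appendix

We write $\|\cdot\|$ for the operator norm and $E[X;\mathcal G]$ for $E[X1_{\mathcal G}]$. Standard concentration, symmetrization and contraction inequalities are used as in Boucheron, Lugosi and Massart (2013).

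For Theorem 1 we need three lemmas. In them $n\ge n_0(\eta)$. The constants in $C$ and $O(\cdot)$ depend only on $\eta$, and on $\beta$ or $K$ where these occur.

Fix a split. Under the transformations of Section 3, $H$ and $L$ are unchanged and $M$ is replaced by a similar matrix. So we may assume that the clean $(x_i,y_i)$ are standard Gaussian. Then $T_0=0$, $Euu^t=I$ and $L(T)=\|T\|_F^2$. Also $r(h)=q\,E\operatorname{tr}(U^tU)^{-1}$ for $h$ clean cases, which gives (3) by the mean of the inverse Wishart distribution. Put $\kappa=kq/n$. The function $r$ is decreasing, and $k\ge2$ gives

$$\kappa\le\frac{kq}{h-k}\le r(h)\qquad(p+2<h\le n). \tag{10}$$

Let $\chi_A$ be the smallest $t\ge1$ such that all singular values of $(U_A,Y_A)$ lie in $[\sqrt n/t,\ t\sqrt n]$. The singular values of $U_A$ lie in the same interval. So do those of $R_A$, because $|R_Av|=\min_{v'}|Y_Av-U_Av'|$. Hence

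$$\|T_A\|\le\chi_A^2,\qquad \chi_A^{-4}\|T_S-T_A\|^2\le\lambda_{\max}(M(S,A))\le\chi_A^4\|T_S-T_A\|^2. \tag{11}$$

**Lemma 1.** *If $A\subset G$ and $|A|-p-q\ge\eta n-1$, then $P(\chi_A>t)\le(C/t)^{\eta n/4}$ for all $t>0$.*

**Proof of Lemma 1.** Let $W$ be the Gaussian matrix with rows $(x_i^t,y_i^t)$, $i\in A$. Let $\sigma$ be its smallest singular value after centering the columns. The centered matrix has the singular values of a standard Gaussian matrix with one row less.

For a standard Gaussian $(j+\nu)\times j$ matrix with $\nu\ge4$, the inverse of the smallest singular value exceeds $te\sqrt{j+\nu}/(\nu+1)$ with probability at most $t^{-\nu}$, for $t\ge1$ (Halko, Martinsson and Tropp 2011, Proposition 10.4). Here $\nu\ge\eta n/2$. Moreover $P(\|W\|>t\sqrt n)\le e^{-(t-2)^2n/2}$ for $t\ge2$. So for $t\ge C$ we have $\sigma\ge\sqrt n/t$ and $\|W\|\le t\sqrt n$, except with probability $(C/t)^{\eta n/2}$.

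For any $v$ and $v_0$,

$$\sigma|v|\le|Wv+v_01|,\qquad |v_0|\sqrt{|A|}\le|Wv+v_01|+\|W\|\,|v|.$$

On the event above these inequalities give $\chi_A\le Ct^2$, and the lemma follows. ∎

Fix $C_0=C_0(\eta)$ such that $P(\chi_A>C_0)\le e^{-5n}$.

**Lemma 2.** *Let $\xi$ be a standard Gaussian vector. Let $f$ be defined on a Borel set $\mathcal R$, with Lipschitz constant $l/\sqrt n$ and values in a closed interval. Then that interval contains a number $f_0$ with $P(\xi\in\mathcal R,\ |f(\xi)-f_0|>4l)\le2e^{-8n}$.*

**Proof of Lemma 2.** Extend $f$ to the whole space with the same Lipschitz constant, and truncate it to the interval. Apply Gaussian concentration about its mean. ∎

The next lemma is the main step. Its constant does not depend on the cases outside $A$.

**Lemma 3.** *Fix $\beta>0$. Let $A$ consist of $a\ge p+q+\eta n$ clean cases, and let the cases of $S\setminus A$ be arbitrary fixed points. With probability at least $1-Ce^{-4n}$, either $\|T_S\|>\beta$ or*

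$$|\hat L(S,A)-L(T_S)|\le C\big(1+\sqrt{L(T_S)}+\sqrt\kappa\big).$$

**Proof of Lemma 3.** Write $U,Y,T,H,M$ for $U_A,Y_A,T_S,H(S,A),M(S,A)$, and put $\Delta=T-T_A$. Let $\Omega=\sum u_iu_i^t$ and $\Gamma=\sum u_iy_i^t$, with sums over $S\setminus A$. Then

$$T=V(U^tY+\Gamma),\qquad V=(U^tU+\Omega)^{-1}.$$

Let $\mathcal R$ be the event that $\chi_A\le C_0$ and $\chi_{A\setminus\{i\}}\le C_0$ for all $i\in A$. Then $P(\mathcal R^c)\le e^{-4n}$, and $\|V\|\le C/n$ on $\mathcal R$.

*Step 1: a uniform bound.* The matrix $T^*=(nI+\Omega)^{-1}\Gamma$ is not random, and

$$T-T^*=V\{U^tY+(nI-U^tU)T^*\}=(nI+\Omega)^{-1}\{U^tY+(nI-U^tU)T\}.$$

If $\|T\|>\beta$ throughout $\mathcal R$ we are done. Otherwise the second expression gives $\|T^*\|\le C$. The first then gives $\|T\|\le C$ on all of $\mathcal R$. In the same way, the fit without case $i$ has norm at most $C$ whenever $\chi_{A\setminus\{i\}}\le C_0$.

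*Step 2: concentration.* Take $(U,Y)$ and $(U',Y')$ in $\mathcal R$ at Frobenius distance $\zeta$. Both $U^tU-U'^tU'$ and $U^tY-U'^tY'$ have Frobenius norm at most $C\sqrt n\,\zeta$. Since

$$T-T'=V\{U^tY-U'^tY'-(U^tU-U'^tU')T'\},\qquad V-V'=V(U'^tU'-U^tU)V',$$

we get $\|T-T'\|_F\le C\zeta/\sqrt n$ and $\|V-V'\|_F\le C\zeta/n^{3/2}$. The first bound also holds for $T_A$. It follows that $U\Delta/\sqrt a$ and $VU^tU$ are $C/\sqrt n$-Lipschitz on $\mathcal R$ in the Frobenius norm.

Now $H=\operatorname{tr}(VU^tU)$, and the trace of a $k\times k$ matrix is at most $\sqrt k$ times its Frobenius norm. Lemma 2 thus yields numbers $t_0,w_0,v_0\ge0$ and $h_0\in[0,1]$, and an event $\mathcal G\subset\mathcal R$ with $P(\mathcal G^c)\le Ce^{-4n}$, on which

$$\|T\|_F=t_0+O(1),\quad \frac{\|U\Delta\|_F}{\sqrt a}=w_0+O(1),\quad \operatorname{tr}V=v_0+O\Big(\frac{\sqrt k}n\Big),\quad \frac Ha=h_0+O\Big(\frac{\sqrt k}n\Big). \tag{12}$$

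We define $\mathcal G$ by these inequalities, so it is invariant under permutations of $A$. By Step 1, $t_0$ and $w_0$ are $O(\sqrt k)$. Put $\omega=1+t_0+\sqrt\kappa$. Since $k,q\le n$,

$$(q+t_0^2)\sqrt k/n\le C\omega. \tag{13}$$

*Step 3: leaving out one case.* We relate the four numbers in (12) by computing a mean squared residual in two ways. Let $(u,y)$ be case 1 of $A$, and let $V_-$ and $T_-$ be computed without it. Put

$$s=u^tV_-u,\qquad h_1=u^tVu=\frac s{1+s},\qquad e_-=y-T_-^tu,\qquad e_1=y-T^tu.$$

The normal equations give $T-T_-=V_-ue_1^t$, and hence $e_1=(1-h_1)e_-$. On $\mathcal G$ we have $|u|,|e_1|\le C\sqrt n$ and $\|V_-\|\le C/n$. Also $V_--V$ has rank at most one. Therefore, on $\mathcal G$,

$$\|T_-\|_F=t_0+O(1),\qquad \operatorname{tr}V_-=v_0+O(\sqrt k/n). \tag{14}$$

The event $\mathcal R_1=\{\chi_{A\setminus\{1\}}\le C_0\}$ contains $\mathcal G$ and is independent of case 1. Condition on the other cases, within $\mathcal R_1$. Then $s$ has mean $\operatorname{tr}V_-$ and variance at most $2\|V_-\|_F^2\le Ck/n^2$. With (14) this gives

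$$E\Big[\Big(h_1-\frac{v_0}{1+v_0}\Big)^2;\mathcal G\Big]\le\frac{Ck}{n^2}.$$

By exchangeability $E[h_1;\mathcal G]=E[H/a;\mathcal G]$, so $v_0/(1+v_0)=h_0+O(\sqrt k/n)$. Hence

$$E[(h_1-h_0)^2;\mathcal G]\le Ck/n^2. \tag{15}$$

Given the other cases, $e_-$ is a Gaussian vector with $E|e_-|^2=q+\|T_-\|_F^2$ and $E|e_-|^4\le3(q+\|T_-\|_F^2)^2$. We use (14) on $\mathcal G$, and $\|T_-\|_F^2\le Cn$ on the exponentially unlikely event $\mathcal R_1\setminus\mathcal G$. This gives

$$E[|e_-|^2;\mathcal R_1]=q+t_0^2+O(1+t_0),\qquad E[|e_-|^4;\mathcal R_1]\le C(q+t_0^2)^2.$$

By the Cauchy–Schwarz inequality, the first formula remains true with $\mathcal G$ in place of $\mathcal R_1$. Another use of that inequality, with (15) and (13), yields

$$E[|e_1|^2;\mathcal G]=(1-h_0)^2(q+t_0^2)+O(\omega).$$

On the other hand, the squared residuals of $T$ on $A$ add up to $\|R_A\|_F^2+\|U\Delta\|_F^2$. The first term is chi-squared with $(a-k)q$ degrees of freedom. Exchangeability and (12) give

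$$E[|e_1|^2;\mathcal G]=(a-k)q/a+w_0^2+O(1+w_0).$$

Comparing the two expressions and using $(1-h_0)^2\le1$, we find $w_0^2\le t_0^2+kq/a+C(\omega+w_0)$. Thus $w_0\le C\omega$, and

$$(a-k)q/a+w_0^2=(1-h_0)^2(q+t_0^2)+O(\omega). \tag{16}$$

*Step 4: studentization.* Condition on $U$ and $U^tY$. This fixes $N=\Delta^tU^tU\Delta/a$. We need only consider $\|N\|\le C$, since this holds on $\mathcal R$. We can write $R_A^tR_A=\Xi^t\Xi$, where $\Xi$ is a standard Gaussian $(a-k)\times q$ matrix independent of the conditioning variables. With $\nu=a-k-q-1$, put

$$\varphi(\Xi)=\sqrt\nu\,\|N^{1/2}(\Xi^t\Xi)^{-1}\Xi^t\|_F,\qquad\text{so that }\ \varphi^2=\nu\operatorname{tr}M/a.$$

As $E(\Xi^t\Xi)^{-1}=I/\nu$, we have $E\varphi^2=\operatorname{tr}N$. Lemma 1 gives $E\varphi^4\le Cn^2$.

The singular values of $\Xi$ lie in $[\sqrt n/C_0,\ C_0\sqrt n]$ except with probability $e^{-5n}$. On that set $\varphi\le C\sqrt n$, and $\varphi$ is $C/\sqrt n$-Lipschitz by the computation of Step 2. By Lemma 2, $\varphi=\varphi_0+O(1)$ with conditional probability at least $1-Ce^{-4n}$, for some $\varphi_0\ge0$. Taking second moments gives $\operatorname{tr}N=\varphi_0^2+O(1+\varphi_0)$, so $\varphi_0=\sqrt{\operatorname{tr}N}+O(1)$. Together with (12), this shows that with probability at least $1-Ce^{-4n}$,

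$$\nu\operatorname{tr}M/a=w_0^2+O(\omega). \tag{17}$$

*Step 5: conclusion.* Since $H\le k$, we have $1-H/a\ge\eta$. By (12) and (13) we may replace $h_0$ by $H/a$ in (16). Inserting (17) and dividing by $(1-H/a)^2$ gives $\hat L+q=q+t_0^2+O(\omega)$. Finally, $t_0=\sqrt{L(T)}+O(1)$ on $\mathcal G$. ∎

**Proof of Theorem 1.** (a) Consider all splits and all pairs $A\subset S$ with $A\subset G$ and $|A|\ge n-2g$. There are at most $9^n$ combinations. For each we condition on the cases outside $A$ and apply Lemma 3, once with $\beta=C_0^2$ and once with $\beta=C_0^2(1+\sqrt K)$. With probability at least $1-Ce^{-n}$, all the conclusions hold and all $\chi_A\le C_0$. We work on this event and put $h=n-m$. We shall use that $l\le l'+C(1+\sqrt l+\sqrt{l'})$ implies $\sqrt l\le\sqrt{l'}+C'$, with $C'$ depending only on $C$.

First take $S=G$, where only constants depending on $\eta$ occur. By (11), $\|T_G\|\le C_0^2$ and $\lambda_{\max}(M(G,A))\le4C_0^8$. For $A=G$ we have $\hat L(G,G)=kq/(h-k)$, so Lemma 3 and (10) give $\sqrt{L(T_G)}\le\sqrt{r(h)}+C$. For the other sets $A$, Lemma 3 then gives $\sqrt{\hat L(G,A)_+}\le\sqrt{r(h)}+C$. Hence $Q(G)\le K_0$ for some $K_0=K_0(\eta)$.

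For $K\ge K_0$ it follows that $|\hat S|\ge h$ and $Q(\hat S)\le K$. The set $A=\hat S\cap G$ is clean and has at least $|\hat S|-g$ elements, so it occurs in (5). For each split, (11) gives $\|T_{\hat S}\|\le C_0^2(1+\sqrt K)$. Moreover $\hat L(\hat S,A)\le(\sqrt{r(h)}+K)^2$, because $r$ is decreasing. Lemma 3 and (10) now give (a).

(b) Let $\chi$ be the maximum of $\chi_A$ over all splits and all $A\subset G$ with $|A|\ge n-2g$. By Lemma 1, $P(\chi>t)\le6^n(C/t)^{\eta n/4}$. So $E\chi^{24}\le C$ if $n_0$ is large enough.

From (4) and (11), $Q(G)\le C\sqrt n\,\chi^8$. Also $Q(\hat S)\le\max\{K,Q(G)\}$ by definition. Applying (11) to $\hat S\cap G$ gives

$$L(T_{\hat S})\le n\|T_{\hat S}\|^2\le Cn^{3/2}\chi^{12}.$$

By the Cauchy–Schwarz inequality, the exceptional event in (a) contributes at most $Cn^{3/2}e^{-n/2}$ to the risk.

(c) Put the outliers at the origin and reveal $G$. Let $x$, $\varepsilon$ and any remaining coordinates be independent and standard Gaussian. Give the entries of $T_0$ independent $N(0,t^2)$ priors. The Bayes risk is $q\,E\operatorname{tr}(U_G^tU_G+t^{-2}I)^{-1}$, which increases to $r(n-m)$ as $t\to\infty$. ∎

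**Proof of Theorem 2.** By general position, $(U_A,Y_A)$ has full column rank for every set $A$ of at least $n-2g$ original cases. Hence the maximum $Q^*$ of $Q$ over the original subsets of size at least $n-g$ is finite.

Replace at most $g$ cases, and let $G$ be the set of untouched ones. Then $Q(\hat S)\le\max\{K,Q^*\}$, and this bounds $\lambda_{\max}(M(\hat S,A))$ for $A=\hat S\cap G$. Only finitely many such sets $A$ exist, so the deterministic inequalities (11) bound $\|T_{\hat S}\|$ uniformly.

For one split, the three kinds of transformations preserve $H$ and the eigenvalues of $M$. They therefore preserve $\hat S$, and $T_{\hat S}$ transforms as least squares does. ∎

For Theorem 3 we need one more lemma. From here on, constants depend on $\gamma,\delta,D$.

**Lemma 4.** *Under (7), every fit $\theta$ satisfies $\operatorname{Var}(\ell_\theta-\ell_{\theta_0})\le C\,b(\theta)\mathcal L(\theta)$. Moreover, if $f$ is an affine function of $z$ and $0<t\le1/8$, then $P(f^2<t^2Ef^2)\le Ct^{2/3}$.*

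**Proof of Lemma 4.** Condition (7) is invariant under rotations. So we may take $w=(w_1^t,w_2^t)^t$ with $w_1=\Sigma_{xx}^{-1/2}(x-\mu_x)$ and $w_2=\Sigma_\varepsilon^{-1/2}(y-T_0^tu)$. Then

$$\rho_\theta=Pw_2+N(w_1^t,1)^t,\qquad P=\Psi^{-1/2}\Sigma_\varepsilon^{1/2},$$

for some matrix $N$. As $E\rho_\theta\rho_\theta^t=PP^t+NN^t$, both $\|P\|^2$ and $\|N\|^2$ are at most $b=b(\theta)$.

Let $\lambda_j$ be the eigenvalues of $P^tP$. In the first setting,

$$\mathcal L(\theta)=\|N\|_F^2+\sum_j(\lambda_j-1-\log\lambda_j).$$

Up to a constant, $\ell_\theta-\ell_{\theta_0}$ is a quadratic form in $(w^t,1)^t$. The squared Frobenius norm of its matrix is

$$\sum_j(\lambda_j-1)^2+2\|P^tN\|_F^2+\|N^tN\|_F^2\le3b\,\mathcal L(\theta),$$

because $(\lambda-1)^2\le2\max(1,\lambda)(\lambda-1-\log\lambda)$. In the second setting the same holds with the sums over $j$ omitted. The variance bound follows from (7) for the quadratic part and from $\operatorname{Cov}(w)=I$ for the linear part.

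For the second claim write $f=v^tw+v_0$ with $|v|^2+v_0^2=1$. If $|v|\ge t^{1/3}$, the density bound gives $P(|f|<t)\le2Dt^{2/3}$. Otherwise $|f|<t$ forces $|v^tw|\ge1/2$, which has probability at most $4t^{2/3}$. ∎

**Proof of Theorem 3.** Put $n_J=|J|$ and $\eta=(1/2-\gamma)/3$. By Hoeffding's inequality for sampling without replacement, $J$ contains at most $(\gamma+\eta)n_J$ outliers, except with probability $e^{-2\eta^2n_J}$. Condition on such a $J$ and on all cases outside it. This fixes the candidates $\theta_S$, of which there are at most $2^n$.

Choose a constant $\pi\in(0,1)$ with $(2\pi^\eta)^\delta\le e^{-3}$. Suppose a function of one clean case falls outside a given interval with probability at most $\pi$. The probability that this happens for more than $\eta n_J$ clean cases of $J$ is at most $2^{n_J}\pi^{\eta n_J}\le e^{-3n}$. Otherwise more than half of all its values on $J$ lie in the interval, and so does their median.

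We apply this in two ways. First we take $\ell_{\theta_S}-\ell_{\theta_{S'}}$, with Chebyshev's inequality and the first part of Lemma 4. Next we take $(v^t\rho_{\theta_S})^2$, where $v$ is a leading eigenvector of $E\rho_{\theta_S}\rho_{\theta_S}^t$, with the second part of Lemma 4. Write $\mathcal L_S$ and $b_S$ for the values at $\theta_S$. Except with probability $2\cdot4^ne^{-3n}$, all $S$ and $S'$ satisfy $b_S\le C\hat b(S)$ and

$$\Big|\operatorname*{med}_J(\ell_{\theta_S}-\ell_{\theta_{S'}})-(\mathcal L_S-\mathcal L_{S'})\Big|\le C\sqrt{b_S\mathcal L_S}+C\sqrt{b_{S'}\mathcal L_{S'}}.$$

Put $\Phi_S=\mathcal L_S+\Lambda\hat b(S)$ and $\delta'=\delta/5$. For a large enough constant $\Lambda$ we obtain

$$|Z(S,S')-(\Phi_S-\Phi_{S'})|\le\delta'(\Phi_S+\Phi_{S'}).$$

Let $S^*$ minimize $\Phi$. Then $\max_{S'}Z(S^*,S')\le2\delta'\Phi_{S^*}$. The selected set $S$ therefore satisfies

$$(1-\delta')\Phi_S-(1+\delta')\Phi_{S^*}\le Z(S,S^*)\le2\delta'\Phi_{S^*}.$$

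Hence $\mathcal L(\hat\theta)\le\Phi_S\le(1+\delta)\Phi_{S^*}\le(1+\delta)\Phi_{G\setminus J}$.

It remains to bound $\hat b(G\setminus J)$, for which we follow an argument of Lugosi and Mendelson (2019). Put $b=b(\theta^\circ)$ and

$$X=\sup_{|v|=1}\sum_{i\in J\cap G}\min\{|v^t\rho_{\theta^\circ}(z_i)|/t,\ 1\}.$$

Since $E|\rho_{\theta^\circ}|^2\le qb$, symmetrization and contraction give $EX\le(n_J\sqrt b+2\sqrt{n_Jqb})/t$. Choose $t^2=Cb(1+q/n)$ so that $EX\le\eta n_J/2$. By the bounded differences inequality, $X\le\eta n_J$ except with probability $e^{-\eta^2n_J/2}$. Then, in each direction, at most $\eta n_J$ clean residuals exceed $t$ in absolute value. So $\hat b(G\setminus J)\le1+t^2$, which proves (9).

In the first setting, suppose $\mathcal A$ is equivariant under one of the transformations. It multiplies each $\rho_{\theta_S}$ by an orthogonal matrix and adds a common constant to all deviances. So (8) is unchanged, and breaking ties by indices selects the same subset. ∎

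**Proof of Theorem 4.** We use Proposition 1.5 of Diakonikolas, Kane and Pensia (2020) in the following form. Consider $n'$ independent draws from a distribution on $\mathbb R^{d'}$ with unknown covariance matrix $\Sigma'$. Let a fraction at most $\epsilon$ of them be replaced, where $\epsilon$ is below an absolute constant. A polynomial-time algorithm estimates the mean with error at most

$$C\sqrt{\operatorname{tr}(\Sigma')\log(2d')/n'}+C\sqrt{\epsilon\|\Sigma'\|} \tag{18}$$

with probability at least $1-e^{-\epsilon n'}$, where $C$ is absolute.

Put $\kappa=pq/n$, $\epsilon=2\gamma_0$ and $n'=\lfloor\delta n/\tau\rfloor$. Let $\delta\to0$ so slowly that $\log^3n=o(\delta\kappa)$ and $p\log^2n=o(\delta n)$. Then $n'/\log n\to\infty$. So, with probability tending to one, each group has a fraction at most $\epsilon$ of outliers. We condition on such groups.

Let $X$ and $\mathcal E$ hold the predictors and errors of the $h'=(1+o(1))(n-m)$ clean training cases. Put $W=X^tX/h'$ and $\xi=X^t\mathcal E/h'$. Standard Gaussian bounds show that, with probability tending to one,

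$$\|W-I\|=o(1),\qquad\|\xi\|\le C,\qquad\|\xi\|_F^2=(1+o(1))\,pq/(n-m).$$

Write $E_j=\mathcal B_j-\mathcal B$. Let $\Pi_j$ be the orthogonal projection on $\mathcal V_j$, and let $\Pi_j^\perp=I-\Pi_j$. The clean cases of group $j$ are independent of $\mathcal V_j$ and $E_{j-1}$. Their matrices $x\varepsilon^t-xx^tE_{j-1}$ have mean $-E_{j-1}$. After projection, their covariance has operator norm at most $1+2\|E_{j-1}\|^2$ and trace at most $n\tau+(p+1)\|E_{j-1}\|_F^2$.

Let $N_j\in\mathcal V_j$ be the error of the robust mean. If $\gamma_0$ is small enough, (18) gives, uniformly in $j$ and with probability tending to one,

$$\|N_j\|_F\le o(\sqrt\kappa)+o(1)\|E_{j-1}\|_F+\tfrac14\|E_{j-1}\|. \tag{19}$$

The update gives $E_j=N_j+\Pi_j^\perp E_{j-1}$. The average matrix of the clean training cases is $\xi-WE_{j-1}$, and it lies in $\mathcal V_j$. Therefore

$$E_j=N_j+\Pi_j^\perp\xi+\Pi_j^\perp(I-W)E_{j-1}. \tag{20}$$

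Put $w_j=\|E_j-\Pi_j^\perp\xi\|_F$ and $a=\|\Pi_\tau\xi\|_F$. The spaces are nested, so $\|\Pi_j\xi\|_F\le a$ for all $j$. Hence $\|E_j\|\le C+a+w_j$ and $\|E_j\|_F\le\|\xi\|_F+w_j$. From (19) and (20),

$$w_j\le w_{j-1}/3+a/4+o(\sqrt\kappa).$$

As $w_0\le Cn^s$, both $w_{\tau-1}$ and $w_\tau$ are at most $3a/8+o(\sqrt\kappa)$. In particular $\|E_{\tau-1}\|_F=O(\sqrt\kappa)$, so the last term of (20) is $o(\sqrt\kappa)$ for $j=\tau$. Also $\|N_\tau\|_F\le w_\tau$. Splitting (20) into its parts in $\mathcal V_\tau$ and orthogonal to it, we conclude that

$$\|E_\tau\|_F^2\le(3a/8)^2+(\|\xi\|_F^2-a^2)+o(\kappa)\le\|\xi\|_F^2+o(\kappa).\qquad∎$$
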